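# Greedy Optimal Bases for Transportation Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adler and Shamir proved that on a connected bipartite network, the greedy algorithm with a simple tie-breaking rule, guided by a Monge sequence, finds an optimal basis for every feasible transportation problem. We give a short, self-contained proof of this theorem. It rests on two facts about undoing one step of the algorithm: a feasible dual basic solution extends to the restored vertex, and a certificate of infeasibility remains one after at most one vertex is added to it. The second fact also corrects the description of the certificate given by Adler and Shamir. The correctness of their algorithm for spanning trees with a given signature follows from a particular choice of supplies and demands.

## 1 Introduction

In the transportation problem, goods held at several sources must be delivered to several destinations as cheaply as possible. Each source has a fixed supply, each destination has a fixed demand, and each permitted route has a cost per unit. The greedy algorithm goes through the routes in a fixed order and ships as much as it can on each. The order is a *feasibility sequence* if this gives a feasible solution whenever one exists, and an *optimality sequence* if that solution is always optimal.

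Hoffman [7] identified the optimality sequences of complete bipartite networks as the *Monge sequences*, which are defined in section 2. Shamir and Dietrich [11] allowed forbidden routes, and Adler, Hoffman and Shamir [1] characterized the graphs which have a feasibility sequence. Adler and Shamir [2, Theorem 4.2] then showed that with a Monge sequence and a suitable tie-breaking rule, the algorithm finds an optimal *basis*, that is, a spanning tree which is both primal and dual feasible. For degenerate problems this says more than optimality of the flow.

Their proof is the only one we know for the theorem in this generality. It analyzes the order in which the edges of a path can be selected, deduces that the selected edges contain no cycle, and uses three invariants to show that they form a spanning tree. Dual feasibility comes from the negative cycle criterion, by a further induction on the length of a cycle. Primal feasibility is quoted from [1, 11]. In related work, Queyranne, Spieksma and Tardella [10] gave primal and dual greedy algorithms for submodular costs on a sublattice of a product of chains, and Nickel et al. [9] derived explicit dual solutions for Monge matrices. For transportation problems, both concern the north-west corner rule rather than arbitrary Monge sequences.

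In this paper we prove the theorem by examining a single step of the algorithm. No analysis of paths or cycles is needed, and no earlier result on greedy algorithms or flows is assumed. Three ingredients are borrowed. Dual variables are computed by backward substitution, as in [10]. The observation that an elimination preserves connectivity is from [2, Lemma 3.4]. The idea of tracing a certificate backwards is from [2, section 5], where it is not used for the main theorem. The paper is organized as follows; the network is connected throughout.

- In section 3 we show, in one induction, that vertex elimination gives a spanning tree when guided by a feasibility sequence, and a dual feasible one when guided by a Monge sequence.
- In section 4 we show that with a feasibility sequence, a certificate of infeasibility can be carried back through a greedy step. This completes the proof.
- In sections 5 and 6 we draw two consequences for feasibility sequences. The first is an explicit certificate, replacing that of [2, Theorem 5.2], which an example shows to be incorrect as stated. The second is the correctness of the signature algorithm of [2].

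## 2 Preliminaries

Let $G=(I,J;E)$ be a connected bipartite graph with sides $I$ (sources) and $J$ (destinations). Put $V=I\cup J$, $|I|=m$, $|J|=n$ and $|E|=p\ge 1$. We write $N(v)$ for the set of neighbors of a vertex $v$, and $N(R)$ for that of a set $R$. An *end-vertex* is a vertex with exactly one neighbor. Each edge $uv=vu$ has a cost $C_{uv}$, and each vertex has an *excess* $e_v\ge0$, which is its supply or demand. Write $e(R)=\sum_{v\in R}e_v$. The transportation problem is

$$\min\sum_{uv\in E}C_{uv}x_{uv}\qquad\text{s.t.}\qquad \sum_{u\in N(v)}x_{uv}=e_v\quad(v\in V),\qquad x\ge0 .$$

A spanning tree $B$ is *primal feasible* if some feasible $x$ vanishes outside $B$; this $x$ is its *basic solution*. The tree is *dual feasible* if some vector $y$ satisfies

$$y_u+y_v\le C_{uv}\quad(uv\in E),\qquad\text{with equality for }uv\in B .$$

A tree with both properties is *optimal*. Its basic solution is then optimal, because it costs exactly $\sum_v e_vy_v$ and every feasible solution costs at least that much.

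A *Gale certificate* (after [5]) is a subset $R$ of one side with $e(R)>e(N(R))$. A problem with such a set is clearly infeasible. We do not use the converse.

Let $S$ be an order of the edges, written $\prec$. The following conditions refer to all triples of edges $rs,rq,ts$ with $rs\prec rq$ and $rs\prec ts$.

**The Z Property:** $tq\in E$.

**The Monge Property:** $tq\in E$ and $C_{rs}+C_{tq}\le C_{rq}+C_{ts}$.

An order with the second property is a *Monge sequence*. Both properties are symmetric in $I$ and $J$ and pass to induced subgraphs. We apply them only to the *first* edge $rs$ of a graph, with its endpoints named in either order. For all $t\in N(s)$ and $q\in N(r)$, the Z property then gives

$$tq\in E, \tag{2.1}$$

and the Monge property gives in addition

$$C_{tq}-C_{ts}\le C_{rq}-C_{rs}. \tag{2.2}$$

Both statements are trivial when $t=r$ or $q=s$.

The next lemma is the easy half of the characterizations in [1, 7, 11]. It serves only to show that the results below apply to feasibility and optimality sequences.

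**Lemma 2.1** *Every feasibility sequence has the Z property, and every optimality sequence is a Monge sequence.*

**Proof.** Let $rs\prec rq$ and $rs\prec ts$. Give $r,s,t,q$ excess 1 and all other vertices excess 0. Then $x_{rq}=x_{ts}=1$ is a feasible solution. The greedy algorithm ships one unit on $rs$. Its solution is therefore feasible only if $tq$ is an edge carrying the other unit, and optimal only if also $C_{rs}+C_{tq}\le C_{rq}+C_{ts}$. ■

## 3 Vertex Elimination and Dual Feasibility

We begin with the generic elimination algorithm of [2], which ignores the excesses. In all our algorithms, deleting a vertex also deletes its edges, and "end-vertex" refers to the current graph. Any naming of $r$ and $s$ which meets the stated conditions is allowed.

```
algorithm GENERATE-B(S);
begin
   B ← ∅;
   while an edge remains do
      take the first remaining edge, and name its endpoints r, s
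         so that s is an end-vertex only if r is one too;
      add rs to B; delete r
end
```

**Proposition 3.1** *If $S$ has the Z property, then GENERATE-B produces a spanning tree of $G$. If $S$ is a Monge sequence, this tree is dual feasible.*

**Proof.** We use induction on $|V|$. Let $rs$ be the first edge, with $r$ the deleted vertex. If $s$ is an end-vertex then so is $r$. Then $G$ is the single edge $rs$, and we take $y_r=C_{rs}$, $y_s=0$.

Otherwise $s$ has a neighbor other than $r$, and by (2.1) that neighbor is adjacent to all of $N(r)$. Hence $G-r$ is connected and has an edge. By induction, the remaining steps produce a spanning tree $B'$ of $G-r$. Attaching the leaf $r$ to it gives the spanning tree $B$ of $G$.

If $S$ is a Monge sequence, induction also gives a vector $y$ showing that $B'$ is dual feasible in $G-r$. Choose $t$ with $ts\in B'$, so that $y_t+y_s=C_{ts}$. For each $q\in N(r)$, the edge $tq$ lies in $G-r$ by (2.1), so $y_t+y_q\le C_{tq}$. Subtracting and using (2.2),

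$$y_q-y_s\ \le\ C_{tq}-C_{ts}\ \le\ C_{rq}-C_{rs}.$$

Setting $y_r=C_{rs}-y_s$ therefore gives $y_r+y_q\le C_{rq}$ for all $q\in N(r)$, with equality for $q=s$. ■

## 4 Obtaining an Optimal Basis

We now let the excesses decide which endpoint is deleted. The result is the algorithm GREEDY\* of [2]. Its test for infeasibility is written here just before the deletion instead of just after it, which does not change the outcome.

```
algorithm GREEDY*(S);
begin
   B ← ∅; x ← 0;
   while an edge remains do
      take the first remaining edge, and name its endpoints r, s
         so that e_r ≤ e_s and, in case of a tie,
         s is an end-vertex only if r is one too;
      if s is an end-vertex and e_r < e_s
         then report "infeasible at s" and stop;
      x_rs ← e_r; subtract x_rs from both e_r and e_s;
      add rs to B; delete r
end
```

The excesses stay non-negative, so each completed step leaves a smaller transportation problem.

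**Lemma 4.1** *Let $S$ have the Z property, and let $R$ be a Gale certificate for the problem left after a step of GREEDY\*. Write the edge of that step as $ij$, with $i$ on the side of $R$. Then the problem before the step has the certificate $R\cup\{i\}$ if $j\in N(R)$, and the certificate $R$ otherwise.*

**Proof.** Let $e$ and $e'$ be the excesses before and after the step, and take neighborhoods in the graph before the step. Since $e'$ is zero at the deleted vertex,

$$e'(R)>e'(N(R)). \tag{4.1}$$

If $j\notin N(R)$ then $i\notin R$, so replacing $e'$ by $e$ changes neither side of (4.1). If $j\in N(R)$ then $N(i)\subseteq N(R)$ by (2.1), so (4.1) also holds for $R\cup\{i\}$. For this set, replacing $e'$ by $e$ adds $x_{ij}$ to both sides. ■

We can now prove the theorem of Adler and Shamir, together with its counterpart for infeasible problems.

**Theorem 4.2** *Let $G$ be connected, let $e\ge0$, and let $S$ have the Z property.*

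*(a) If GREEDY\* reports infeasibility, then the original problem has a Gale certificate.*

*(b) Otherwise, and in particular for every feasible problem, $B$ is a primal feasible spanning tree and $x$ is its basic solution. If $S$ is a Monge sequence, then $B$ and $x$ are optimal.*

**Proof.** (a) When the algorithm stops at $s$, the set $\{s\}$ is a certificate for the current problem. Lemma 4.1 carries it back, step by step, to the original problem.

(b) Since infeasibility is never reported, $s$ is an end-vertex only in a tie, and then $r$ is one too. So the run is also a run of GENERATE-B. By Proposition 3.1, $B$ is a spanning tree, and it is dual feasible if $S$ is a Monge sequence.

The vector $x$ is non-negative and vanishes outside $B$, so it remains to see that no excess is left over. Every deleted vertex has excess zero. Since $|B|=|V|-1$, only one vertex survives. It was an end-vertex in the last step, so that step was a tie and left it with excess zero as well. ■

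The plain greedy algorithm ships nothing on the edges which GREEDY\* skips, since each has an exhausted endpoint. Hence Theorem 4.2 also proves the converse of Lemma 2.1.

## 5 Gale Certificates

The proof of Theorem 4.2(a) is constructive.

**Corollary 5.1** *Let $S$ have the Z property, and suppose GREEDY\* reports infeasibility at $w$. Start with $R=\{w\}$ and scan $B$ in reverse order. At the edge $ij$, with $i$ on the side of $w$, add $i$ to $R$ if $j\in N(R)$. This gives a Gale certificate for the original problem in $O(p)$ time.*

**Proof.** This is the rule of Lemma 4.1. Every intermediate graph is an induced subgraph of $G$, so the test $j\in N(R)$ may be made in $G$. It takes constant time if we mark the neighbors of each vertex when it first enters $R$. ■

Theorem 5.2 of [2] names a different set as the certificate: the vertices on the side of $w$ in the component of $B$ containing $w$. That set can fail. Take sources $a,b,c$ with supplies $2,2,1$, destinations $u,v,z$ with demands $1,1,3$, and the edges

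$$au\prec bu\prec bv\prec av\prec cv\prec cz .$$

Only $au$ is followed by further edges at both of its endpoints, and $bv\in E$, so the Z property holds. The algorithm ships one unit on $au$, deletes $u$, and then reports infeasibility at $b$ when it examines $bv$. Whether or not $bv$ is counted in $B$, the only source in the component of $b$ is $b$ itself. But $e_b=2=e(N(b))$, so $\{b\}$ is not a certificate. Corollary 5.1 gives $\{a,b\}$, with supply 4 against demand 2.

The gap is in Case III of the proof of [2, Proposition 5.1], where restoring a destination can enlarge the neighborhood of the set. The main theorem of [2] does not depend on that proposition.

## 6 Signatures

The *signature* of a spanning tree is the vector of its degrees at the sources. A positive integer vector $\sigma=(\sigma_i)_{i\in I}$ is *valid* if it is the signature of some spanning tree of $G$.

The algorithm SIGNATURE-B of [2] is the following instance of GENERATE-B. At the edge $ij$, with $i\in I$, it deletes $j$ if $j$ is an end-vertex. Failing that, it deletes $i$ if $i$ is an end-vertex or if $ij$ is the $\sigma_i$-th edge selected at $i$. In the remaining case it deletes $j$. At the end it reports failure if $B$ does not have signature $\sigma$.

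We compare it with GREEDY\* on the excesses

$$e_i=\sigma_i-1+\tfrac1m\quad(i\in I),\qquad e_j=1\quad(j\in J). \tag{6.1}$$

Forcing a signature by the choice of excesses is a known device; see Balinski [3] and Balinski and Rispoli [4]. The count of forest edges below is also standard (cf. [8, Lemma 2.7]).

**Lemma 6.1** *If $\sigma$ is valid, then the problem (6.1) has no Gale certificate, and each of its primal feasible spanning trees has signature $\sigma$.*

**Proof.** Validity gives $\sum_i\sigma_i=m+n-1$, so $e(I)=n=e(J)$. Let $\emptyset\ne R\subseteq I$. In a tree with signature $\sigma$, the edges meeting $R$ form a forest on $R\cup N(R)$. Hence $\sum_{i\in R}(\sigma_i-1)\le|N(R)|-1$, and so $e(R)\le e(N(R))$. Thus no certificate lies in $I$. None lies in $J$ either, since a certificate $R\subseteq J$ would give the certificate $I-N(R)$, whose neighbors lie in $J-R$.

In a feasible solution each edge carries at most one unit. Since $e_i>\sigma_i-1$, a primal feasible tree has at least $\sigma_i$ edges at each source $i$. It has $m+n-1$ edges in all, so equality holds at every source. ■

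The next statement is Theorems 6.2 and 6.5 of [2].

**Theorem 6.2** *Let $S$ have the Z property. If $\sigma$ is invalid, SIGNATURE-B reports failure. If $\sigma$ is valid, it produces a spanning tree with signature $\sigma$, which is dual feasible when $S$ is a Monge sequence.*

**Proof.** By Proposition 3.1, the algorithm always builds a spanning tree, which is dual feasible when $S$ is a Monge sequence. So we need only show that for valid $\sigma$ this tree has signature $\sigma$.

By Lemma 6.1 and Theorem 4.2, GREEDY\* applied to (6.1) is a run of GENERATE-B whose tree $B$ has signature $\sigma$. Suppose the two algorithms have agreed up to the edge $ij$. If both endpoints are end-vertices, this is the last step. If exactly one is, both algorithms delete it. If neither is, GREEDY\* deletes $i$ exactly when $ij$ is the last edge of $B$ at $i$, because the later edges of $B$ form a spanning tree of the remaining graph. The last edge at $i$ is the $\sigma_i$-th, so SIGNATURE-B makes the same choice. Hence both algorithms produce $B$. ■

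## 7 Summary

The optimal basis theorem for Monge sequences follows from two facts about the first edge $rs$, where $r$ is deleted. Any tree edge at $s$ in the smaller graph shows that the dual solution extends to $r$ (Proposition 3.1). Any Gale certificate for the smaller problem gives one for the larger, after adding at most one endpoint of $rs$ (Lemma 4.1). For feasibility sequences, the same two statements give a linear-time certificate of infeasibility and the correctness of the signature algorithm.

We have not revisited the converse results of [2], which characterize feasibility and Monge sequences by the trees they generate. Nor have we addressed the question raised there about non-bipartite networks. Since the present argument involves only one step of the algorithm, it may be a convenient starting point for that question.
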